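# ITERATIVELY REWEIGHTED LEAST SQUARES MINIMIZATION WITH PRIOR INFORMATION: THE EXACT RECOVERY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Daubechies et al. proved that their iteratively reweighted least squares (IRLS) algorithm recovers $k$-sparse vectors for $k<K-2\gamma/(1-\gamma)$, where $K$ and $\gamma$ are the order and the constant of the null space property. Popov gave the same range for a version that uses prior information on the support. In this paper, we determine the exact dimension-free range for both algorithms, without modifying either. Suppose that the algorithm allows for $L$ nonzero entries outside the known set. Under a weighted null space property, every vector with fewer than $L$ such entries is recovered for every $\gamma<1$. For vectors with $L\ge2$ such entries, recovery is guaranteed if and only if $\gamma\le L/(L+\kappa)$, where $\kappa=((\sqrt5-1)/2)^{5/2}$. Above this threshold, the algorithm can fail from every initialization. We also find the thresholds for $L=1$ and for the unweighted null space property. Finally, we show that for a fixed signal and Gaussian measurements no null space property is needed: the algorithm succeeds down to the phase transition of weighted $l_1$-minimization.

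# TABLE OF CONTENTS

1. Introduction to Sparse Recovery with Prior Information
2. Iteratively Reweighted Least Squares Minimization
3. Convergence of IRLS
4. The Exact Recovery Threshold
5. Recovery without the Null Space Property
6. Conclusion

# CHAPTER 1: INTRODUCTION TO SPARSE RECOVERY WITH PRIOR INFORMATION

A vector with few nonzero entries can often be reconstructed from far fewer linear measurements than it has coordinates. In many applications some positions of the nonzero entries are known beforehand, and this knowledge should lower the number of measurements further. The gain is well understood for convex optimization. Our subject is how much of it a simple iterative method retains.

Let $\Phi$ be a real $m\times N$ matrix with $m<N$ and null space $\mathcal N$. For $y$ in the range of $\Phi$, let $F(y):=\{z:\Phi z=y\}$. We write $z_T$ for the vector that agrees with $z$ on $T$ and vanishes elsewhere, and $r(z)_i$ for the $i$-th largest of the numbers $|z_j|$.

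The prior information is a set $\Delta\subset\{1,\dots,N\}$ with $M\ge0$ elements. We do not assume that it is accurate. Fix numbers $\tau_j\in(0,1]$ with $\tau_j=1$ for $j\notin\Delta$, and put

$$\|z\|_\tau:=\sum_{j=1}^N\tau_j|z_j|,\qquad \sigma^\Delta_k(z):=\sum_{i>k}r(z_{\Delta^c})_i .$$

Thus $\sigma_k^\Delta(z)=0$ means that $z$ has at most $k$ nonzero entries outside $\Delta$. *Weighted $l_1$-minimization* is the minimization of $\|\cdot\|_\tau$ over $F(y)$.

Fix an integer $L\ge1$ with $K:=M+L<N$. The matrix $\Phi$ has the *null space property* (NSP) of order $K$ with constant $\gamma$ if

$$\|\eta_T\|_1\le\gamma\|\eta_{T^c}\|_1\quad\text{for all }\eta\in\mathcal N\text{ and }|T|\le K. \tag{1.1}$$

This condition takes no account of $\Delta$. Call a set $T$ *admissible* if $\Delta\subset T$ and $|T|\le K$. We say that $\Phi$ has the *weighted NSP* with constant $\gamma$ if

$$\|\eta_T\|_\tau\le\gamma\|\eta_{T^c}\|_1\quad\text{for all }\eta\in\mathcal N\text{ and all admissible }T. \tag{1.2}$$

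Conditions of this kind were studied by Bandeira et al. [3] and by Mansour and Saab [11]. Property (1.1) implies (1.2), and the two coincide when $\Delta=\emptyset$.

Weighted $l_1$-minimization recovers every $z$ with $\sigma_L^\Delta(z)=0$ exactly when (1.2) holds with some $\gamma<1$. Sufficiency is part of Lemma 3.2 below. Necessity follows by comparing $\eta_T$ with $-\eta_{T^c}$ and using compactness. Hence (1.2) is the natural benchmark for an algorithm that imitates weighted $l_1$-minimization.

# CHAPTER 2: ITERATIVELY REWEIGHTED LEAST SQUARES MINIMIZATION

IRLS replaces an $l_1$ problem by a sequence of least squares problems. Miosso et al. [12] proposed lowering the weights on $\Delta$, and observed in simulations that fewer measurements are then needed. Popov [13] built this idea into the algorithm of Daubechies et al. [5]. To state the result, let $\langle u,v\rangle_w:=\sum_jw_ju_jv_j$, with norm $\|\cdot\|_w$.

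*Algorithm 1. Choose a positive vector $w^0$ and a number $\varepsilon_0>0$. For $n=0,1,\dots$ set*

$$x^{n+1}:=\arg\min_{z\in F(y)}\|z\|_{w^n}, \tag{2.1}$$

$$\varepsilon_{n+1}:=\min\Big(\varepsilon_n,\frac{\rho(x^{n+1})}{N}\Big),\qquad\text{where }\rho(x):=r(x_{\Delta^c})_{L+1}, \tag{2.2}$$

$$w^{n+1}_j:=\tau_j\big[(x_j^{n+1})^2+\varepsilon_{n+1}^2\big]^{-1/2}. \tag{2.3}$$

*If $\varepsilon_n=0$, stop, and put $x^i:=x^n$ and $\varepsilon_i:=0$ for $i>n$.*

In [13], $\varepsilon_0=1$, the vector $w^0$ equals $1$ outside $\Delta$, and $10^{-6}\le\tau_j\le10^{-2}$ on $\Delta$. The algorithm of [5] is the case $\Delta=\emptyset$, for which the following is known.

*Theorem 1 ([5, Theorem 5.3]). Let $\Delta=\emptyset$, and let (1.1) hold with $\gamma<1$. Then the iterates converge to some $\bar x\in F(y)$. If*

$$k<K-\frac{2\gamma}{1-\gamma}, \tag{2.4}$$

*then for every $z\in F(y)$,*

$$\|\bar x-z\|_1\le\frac{2(1+\gamma)}{1-\gamma}\cdot\frac{K-k+3/2}{K-k-2\gamma/(1-\gamma)}\;\sigma_k^\emptyset(z). \tag{2.5}$$

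The main theorem of [13] is the counterpart for an accurate set $\Delta$. It keeps hypothesis (1.1), range (2.4) and the constant in (2.5), so it shows no benefit from the prior information. Its error estimate is derived by applying the NSP to rescaled vectors $(\tau_jz_j)_j$, whose differences need not lie in $\mathcal N$. We do not use that estimate.

Daubechies et al. [5, Remark 5.4] left open what happens outside (2.4). Aravkin et al. [2] gave examples of failure for $k=K$. These use selected starting points, and have $N=K(2K+1)$ and $\gamma^2\ge(4N^2+1)/(4N^2+4)$, so that $1-\gamma=O(K^{-4})$. They also showed that a different smoothing rule, which uses the value of $\gamma$, recovers all $K$-sparse vectors.

With another smoothing rule and other weights, Kümmerle et al. [10] proved a global linear rate for $\gamma<1/2$; see [9] for the matrix case. Feng et al. [6] analyzed a regularized IRLS scheme with partially known support. To our knowledge, the range of recovery of Algorithm 1 itself has remained undetermined, even for $\Delta=\emptyset$.

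We will use the following notation and facts. Let $\varepsilon:=\lim_n\varepsilon_n$ and

$$f_\varepsilon(z):=\sum_{j=1}^N\tau_j(z_j^2+\varepsilon^2)^{1/2}.$$

For $\varepsilon>0$ this function has a unique minimizer $x^\varepsilon$ on $F(y)$. The point (2.1) is characterized within $F(y)$ by

$$\langle x^{n+1},\eta\rangle_{w^n}=0\quad\text{for all }\eta\in\mathcal N. \tag{2.6}$$

Whenever $T$ is admissible, we write $Q:=T^c$. Since $T$ has at most $L$ elements outside $\Delta$,

$$\rho(x)\le\|x_Q\|_\infty\quad\text{for all }x. \tag{2.7}$$

# CHAPTER 3: CONVERGENCE OF IRLS

This chapter collects what we need from the existing theory. The arguments are those of [5], adapted to weights as in [13]. The first lemma describes the two possible behaviors of the algorithm and requires no assumption on $\Phi$.

**Lemma 3.1** *(a) If $\varepsilon>0$, then $x^n\to x^\varepsilon$, we have $N\varepsilon\le\rho(x^\varepsilon)$, and*

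$$\sum_{j=1}^N\frac{\tau_j\,x_j^\varepsilon\,\eta_j}{[(x_j^\varepsilon)^2+\varepsilon^2]^{1/2}}=0\quad\text{for all }\eta\in\mathcal N. \tag{3.1}$$

*(b) If $\varepsilon=0$, then there is $v\in F(y)$ with $\rho(v)=0$ and $\|x^n\|_\tau\to\|v\|_\tau$. If $v$ is the unique minimizer of $\|\cdot\|_\tau$ on $F(y)$, then $x^n\to v$.*

Proof: If the algorithm stops, (b) holds with $v$ the last iterate. Suppose that it does not. For $n\ge1$, the inequality $\varepsilon_{n+1}\le\varepsilon_n$, concavity of the square root, and (2.6) give

$$f_{\varepsilon_{n+1}}(x^{n+1})-f_{\varepsilon_n}(x^n)\le\tfrac12\big(\|x^{n+1}\|_{w^n}^2-\|x^n\|_{w^n}^2\big)=-\tfrac12\|x^{n+1}-x^n\|_{w^n}^2 .$$

So $f_{\varepsilon_n}(x^n)$ is nonincreasing, the iterates are bounded, and the weights are bounded away from zero. Summing over $n$ shows that $x^{n+1}-x^n\to0$.

(a) Pass to the limit in (2.6) along any convergent subsequence of $(x^n)$. The gradient of $f_\varepsilon$ at the limit point is orthogonal to $\mathcal N$. Hence that point is $x^\varepsilon$, and (3.1) holds. Also $N\varepsilon\le\rho(x^n)$ for $n\ge1$, and $\rho$ is continuous.

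(b) The sequence $\varepsilon_n$ decreases strictly infinitely often, and at those indices $\rho(x^n)=N\varepsilon_n$. A subsequence therefore converges to some $v\in F(y)$ with $\rho(v)=0$. We have $\|x^n\|_\tau\le f_{\varepsilon_n}(x^n)\le\|x^n\|_\tau+N\varepsilon_n$, and the middle term is monotone. Thus $\|x^n\|_\tau\to\|v\|_\tau$. If $v$ is the unique minimizer, every accumulation point equals $v$. □

The next lemma identifies the limit under the weighted NSP. We first note that for admissible $T$ and any vectors $z,h$, the triangle inequality gives

$$\|z+h\|_\tau-\|z\|_\tau\ge\|h_Q\|_1-\|h_T\|_\tau-2\|z_Q\|_1. \tag{3.2}$$

**Lemma 3.2** *Let (1.2) hold with $\gamma<1$. Any $v\in F(y)$ with $\rho(v)=0$ is the unique minimizer of $\|\cdot\|_\tau$ on $F(y)$. The iterates converge to such a vector if $\varepsilon=0$, and to $x^\varepsilon$ if $\varepsilon>0$.*

Proof: The vector $v$ is supported on an admissible set $T$. For $h\in\mathcal N\setminus\{0\}$, (3.2) and (1.2) give $\|v+h\|_\tau-\|v\|_\tau\ge(1-\gamma)\|h_Q\|_1>0$. Now apply Lemma 3.1. □

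# CHAPTER 4: THE EXACT RECOVERY THRESHOLD

We now turn to the new results. The proof of Theorem 1 compares values of $f_\varepsilon$. We work instead with the stationarity equation (3.1), and we apply the null space property to a set that takes in the largest erroneous entry. Equation (3.1) leads to the function

$$g(u):=\frac{u^2}{\sqrt{1+u^2}},\qquad u\ge0,$$

and to the two constants

$$\kappa:=\Big(\frac{\sqrt5-1}{2}\Big)^{5/2}\approx0.3003,\qquad \lambda:=\inf_{u\ge0}\frac{1+g(u)}{1+u}\approx0.8157 .$$

Each constant corresponds to a line supporting the graph of $g$.

**Lemma 4.1** *(a) We have $g(u)\ge u-\kappa$, with equality at exactly one point $u_\kappa$. Moreover, $u_\kappa<1$ and $g(u_\kappa)<0.49$.*

*(b) We have $g(u)\ge\lambda u-(1-\lambda)$, with equality at some $u_\lambda>0$. Moreover, $2(1-\lambda)>\kappa$.*

Proof: (a) The function $u-g(u)$ is positive on $(0,\infty)$ and tends to zero at both ends. Its critical points satisfy $u^2(u^2+2)^2=(1+u^2)^3$, that is, $u^4+u^2=1$. So $u_\kappa^2=\omega:=(\sqrt5-1)/2$. Since $1+\omega=1/\omega$ and $1-\omega=\omega^2$, we get $g(u_\kappa)=\omega^{3/2}<0.49$ and $u_\kappa-g(u_\kappa)=\omega^{5/2}$.

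(b) The quotient defining $\lambda$ equals $1$ at zero, tends to $1$ at infinity, and is less than $0.816$ at $u=1/2$. Hence the infimum is attained, and $2(1-\lambda)>0.368>\kappa$. □

For an admissible set $T$, define

$$D_T(h):=\|h_Q\|_1-\kappa\|h_Q\|_\infty-\|h_T\|_\tau .$$

The following lemma says that, compared with exact minimization, smoothing costs only the fraction $\kappa$ of a single entry of the error.

**Lemma 4.2** *Let (1.2) hold with $\gamma<1$, and let $\bar x$ be the limit of the iterates. Let $z\in F(y)$, let $h:=\bar x-z$, and let $T$ be admissible. Then*

$$D_T(h)\le2\|z_Q\|_1, \tag{4.1}$$

*and, if $T\ne\emptyset$,*

$$\lambda\|h_Q\|_1-\|h_T\|_\tau\le2\|z_Q\|_1. \tag{4.2}$$

*Both inequalities are strict if $\varepsilon>0$.*

Proof: If $\varepsilon=0$, then $\|\bar x\|_\tau\le\|z\|_\tau$, and both claims follow from (3.2).

Let $\varepsilon>0$. Take $\eta=h$ in (3.1) and use $|\bar x_j|\le(\bar x_j^2+\varepsilon^2)^{1/2}$ to obtain

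$$W:=\sum_{j\in Q}\varepsilon\,g(|\bar x_j|/\varepsilon)\le\|h_T\|_\tau+\|z_Q\|_1. \tag{4.3}$$

Choose $i\in Q$ with $|\bar x_i|=\|\bar x_Q\|_\infty$. By Lemma 3.1(a) and (2.7), $|\bar x_i|\ge N\varepsilon$. Apply Lemma 4.1(a) to each term of $W$. The inequality is strict at $i$, so

$$W>\|\bar x_Q\|_1-\kappa N\varepsilon\ge\|\bar x_Q\|_1-\kappa\|\bar x_Q\|_\infty .$$

The function $v\mapsto\|v\|_1-\kappa\|v\|_\infty=\min_j(\|v\|_1-\kappa|v_j|)$ is a minimum of norms dominated by $\|\cdot\|_1$. It is therefore $1$-Lipschitz for $\|\cdot\|_1$. Hence

$$W>\|h_Q\|_1-\kappa\|h_Q\|_\infty-\|z_Q\|_1,$$

and (4.3) gives (4.1) strictly.

For (4.2), apply Lemma 4.1(a) at $i$ and Lemma 4.1(b) at the other indices of $Q$. There are at most $N-2$ of these, so

$$\begin{aligned}W&\ge|\bar x_i|-\kappa\varepsilon+\lambda\big(\|\bar x_Q\|_1-|\bar x_i|\big)-(1-\lambda)(N-2)\varepsilon\\&\ge\lambda\|\bar x_Q\|_1+\big(2(1-\lambda)-\kappa\big)\varepsilon\;>\;\lambda\|h_Q\|_1-\|z_Q\|_1 .\end{aligned}$$

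Use (4.3) again. □

We next bound $D_T$ from below on the null space. Let $t_+:=\max(t,0)$, and define

$$\gamma_L:=\begin{cases}\lambda,&L=1,\\[2pt] \dfrac{L}{L+\kappa},&L\ge2,\end{cases}\qquad d:=\sum_{j\in\Delta}(1-\tau_j),\qquad \Gamma:=\frac{K}{K+(\kappa-d)_+}. \tag{4.4}$$

**Lemma 4.3** *Let $h\in\mathcal N$, let $T$ be admissible, and let $\gamma<1$.*

*(a) If (1.2) holds and $|T|<K$, then $D_T(h)\ge\frac{1-\gamma}{1+\gamma}\|h\|_\tau$.*

*(b) If (1.2) holds, $|T|=K$, $L\ge2$ and $\gamma\le\gamma_L$, then $D_T(h)\ge\frac{\gamma_L-\gamma}{1+\gamma}\|h\|_\tau$.*

*(c) If (1.1) holds, $|T|=K$ and $\gamma\le\Gamma$, then $D_T(h)\ge\frac{\Gamma-\gamma}{1+\gamma}\|h\|_1$.*

Proof: Let $b:=\|h_Q\|_\infty=|h_i|$ with $i\in Q$. In each case we split the relevant norm of $h$ as $P+R$ with $P\le\gamma R$. That norm is then at most $(1+\gamma)R$, so it suffices to bound $D_T(h)$ in terms of $R$.

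(a) Let $P:=\|h_T\|_\tau+b$ and $R:=\|h_Q\|_1-b$. The set $T\cup\{i\}$ is admissible, so $P\le\gamma R$. Therefore

$$D_T(h)=R-P+(2-\kappa)b\ge(1-\gamma)R .$$

(b) Let $a:=\min_{j\in T\setminus\Delta}|h_j|$ and $e:=(b-a)_+$. Put $P:=\|h_T\|_\tau+e$ and $R:=\|h_Q\|_1-e$. If $e=0$, apply (1.2) to $T$. Otherwise apply it to the set obtained from $T$ by exchanging the minimizing index for $i$. In both cases $P\le\gamma R$. Since $b\le a+e$ and $La\le P$,

$$D_T(h)=R-P+2e-\kappa b\ge R-P-\kappa a\ge R-\frac{P}{\gamma_L}\ge\Big(1-\frac{\gamma}{\gamma_L}\Big)R\ge(\gamma_L-\gamma)R .$$

(c) Now let $a:=\min_{j\in T}|h_j|$, $e:=(b-a)_+$, $P:=\|h_T\|_1+e$ and $R:=\|h_Q\|_1-e$. The same exchange, with (1.1), gives $P\le\gamma R$. We have $\|h_T\|_\tau\le\|h_T\|_1-da$ and $Ka\le P$. Hence

$$D_T(h)\ge R-P-(\kappa-d)a\ge R-\frac P\Gamma\ge(\Gamma-\gamma)R .\qquad\square$$

We can now prove the main result.

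***Theorem 2.*** *Let $\Phi$ have the weighted NSP (1.2) with $\gamma<1$. For every $y$ in the range of $\Phi$ and every initialization, Algorithm 1 converges to a vector $\bar x\in F(y)$. The following hold for all $z\in F(y)$.*

*(i) With no further condition on $\gamma$,*

$$\|\bar x-z\|_\tau\le\frac{2(1+\gamma)}{1-\gamma}\,\sigma^\Delta_{L-1}(z). \tag{4.5}$$

*If $\sigma^\Delta_{L-1}(z)=0$, then $\bar x=z$ and $\limsup_n\|x^n-z\|_\tau^{1/n}\le\gamma$.*

*(ii) If $\gamma\le\gamma_L$ and $\sigma_L^\Delta(z)=0$, then $\bar x=z$. If $\gamma<\gamma_L$, then*

$$\|\bar x-z\|_\tau\le\frac{2(1+\gamma)}{\gamma_L-\gamma}\,\sigma^\Delta_L(z). \tag{4.6}$$

*(iii) Suppose that (1.1) holds as well. If $\gamma\le\Gamma$ and $\sigma_L^\Delta(z)=0$, then $\bar x=z$. If $\gamma<\Gamma$, then*

$$\|\bar x-z\|_1\le\frac{2(1+\gamma)}{\Gamma-\gamma}\,\sigma^\Delta_L(z). \tag{4.7}$$

Proof: Convergence is Lemma 3.2. Let $h:=\bar x-z$. For $k\le L$, let $T_k$ consist of $\Delta$ and the indices of $k$ largest entries of $z$ outside $\Delta$. For $T=T_k$ we have $\|z_Q\|_1=\sigma_k^\Delta(z)$.

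(i) Take $T=T_{L-1}$. Then (4.5) follows from (4.1) and Lemma 4.3(a).

For the rate we sharpen the argument of [5, Theorem 6.1]. Let $z_Q=0$. We may assume that the algorithm does not stop, which also forces $z\ne0$. Put

$$h^n:=x^n-z,\qquad t_n:=\|h^n_Q\|_1,\qquad b_n:=\|h_Q^n\|_\infty,\qquad \alpha_n:=\max_{j:\,z_j\ne0}\frac{|z_j|}{[(x_j^n)^2+\varepsilon_n^2]^{1/2}} .$$

By (2.2) and (2.7), $b_n\ge N\varepsilon_n>0$. Since $x^n\to z$, we have $\alpha_n\to1$. Apply (2.6), and then (1.2) for $T$ enlarged by the index of a largest entry of $h_Q^{n+1}$:

$$\|h^{n+1}\|_{w^n}^2=-\langle z,h^{n+1}\rangle_{w^n}\le\alpha_n\|h_T^{n+1}\|_\tau\le\alpha_n\gamma\,(t_{n+1}-b_{n+1}).$$

In particular $t_{n+1}>b_{n+1}$. By the Cauchy–Schwarz inequality,

$$t_{n+1}^2-b_{n+1}^2\le t_{n+1}^2\le\|h^{n+1}\|_{w^n}^2\sum_{j\in Q}\frac1{w_j^n}\le\alpha_n\gamma\,(t_{n+1}-b_{n+1})(t_n+b_n).$$

Thus $t_{n+1}+b_{n+1}\le\alpha_n\gamma(t_n+b_n)$. The rate follows because $\|h^n\|_\tau\le(1+\gamma)t_n$.

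(ii) Take $T=T_L$, and let $\gamma\le\gamma_L$. We claim that

$$\frac{\gamma_L-\gamma}{1+\gamma}\|h\|_\tau\le2\sigma_L^\Delta(z),\quad\text{with strict inequality if }\varepsilon>0. \tag{4.8}$$

For $L\ge2$ this follows from (4.1) and Lemma 4.3(b). For $L=1$ it follows from (4.2), since $\|h_T\|_\tau\le\gamma\|h_Q\|_1$ and $\|h\|_\tau\le(1+\gamma)\|h_Q\|_1$. This proves (4.6).

If $\sigma_L^\Delta(z)=0$, strict inequality in (4.8) is impossible. Hence $\varepsilon=0$, and $\bar x=z$ by Lemma 3.2.

(iii) By (4.1) and Lemma 4.3(c), inequality (4.8) holds with $\Gamma$ and $\|h\|_1$ in place of $\gamma_L$ and $\|h\|_\tau$. Conclude as in (ii). ∎

For $\Delta=\emptyset$, part (i) replaces (2.4) by $k\le K-1$ and removes the second factor from (2.5). The constant that remains is the one known for exact $l_1$-minimization [7, Chapter 4]. The asymptotic rate $\gamma$ improves on the rate in [5, Theorem 6.1], which exceeds $\gamma(1+\gamma)$.

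In the setting of [13] with $\Delta\neq\emptyset$, we have $d\ge0.99>\kappa$, so $\Gamma=1$. Thus, under the hypothesis of [13], every $K$-sparse vector whose support contains $\Delta$ is recovered, for every $\gamma<1$. A single known index is enough to remove the failure found in [2].

It remains to show that $\gamma_L$ and $\Gamma$ cannot be increased. The next lemma gives a condition under which a sparse vector repels the iterates.

**Lemma 4.4** *Let $T$ be admissible with $|T|=K$. Let $\eta\in\mathcal N$ satisfy $\eta_j\le0$ on $T$, $\|\eta_Q\|_\infty=1$, and*

$$\|\eta_T\|_\tau>G:=\sum_{j\in Q}\frac{\eta_j^2}{(\eta_j^2+N^{-2})^{1/2}}. \tag{4.9}$$

*Let $z$ be positive on $T$ and zero on $Q$, and let $y=\Phi z$. If all iterates lie on the line $z+\mathbb R\eta$, then they do not converge to $z$.*

Proof: Write $x^n=z+s_n\eta$. By (2.6),

$$s_{n+1}\sum_{j=1}^Nw_j^n\eta_j^2=\sum_{j\in T}w_j^nz_j|\eta_j|>0. \tag{4.10}$$

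So every $s_n$ is positive, and the algorithm cannot stop at $z$. Suppose that it runs forever and that $s_n\to0$. Then $\rho(x^n)=s_n$ for large $n$. Hence $\varepsilon_n\to0$, and $\varepsilon_n=s_n/N$ for infinitely many $n$. Rewrite (4.10) as

$$s_{n+1}\sum_{j\in Q}\frac{\eta_j^2}{(s_n^2\eta_j^2+\varepsilon_n^2)^{1/2}}=c_n:=\sum_{j\in T}w_j^n\big(z_j|\eta_j|-s_{n+1}\eta_j^2\big). \tag{4.11}$$

On $T$ we have $w_j^n\to\tau_j/z_j$, so $c_n\to\|\eta_T\|_\tau>G$. Choose $p$ with $\varepsilon_p=s_p/N$ so large that $c_n>G$ and $\rho(x^n)=s_n$ for all $n\ge p$.

We show by induction that $s_n\ge s_p$ and $\varepsilon_n=\varepsilon_p$ for all $n\ge p$. If this holds for $n$, the sum on the left of (4.11) is at most $G/s_p$. Hence $s_{n+1}\ge s_pc_n/G>s_p$, and (2.2) gives $\varepsilon_{n+1}=\varepsilon_p$. This contradicts $s_n\to0$. □

***Theorem 3.*** *Fix $L\ge1$, $M\ge0$, the weights on $\Delta$, and $\gamma\in(\gamma_L,1)$. For every sufficiently large $N$ there is an admissible set $T$ with $|T|=K$ for which the following hold. Let $Z$ be the set of vectors that are positive on $T$ and zero elsewhere.*

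*(i) There is an $(N-1)\times N$ matrix $\Phi$ satisfying (1.2) such that, for every $z\in Z$ and every initialization, Algorithm 1 with $y=\Phi z$ does not converge to $z$.*

*(ii) There is a matrix satisfying (1.2), with $N$ columns and $O(\log N)$ rows, for which the same holds whenever $w^0$ is constant outside $\Delta$. This covers the initializations of [5] and [13]. The implied constant depends only on the fixed parameters.*

*If instead $K\ge2$ and $\gamma\in(\Gamma,1)$, both statements hold with (1.1) in place of (1.2).*

Proof: (i) Take any admissible $T$ with $|T|=K$. Split $Q$ into a single index $i$, a set $Q_1$ with $K$ elements, and a remainder $Q_2$. For parameters $u>0$ and $B\in[0,K]$, put

$$\eta_i:=1,\qquad \eta_j:=B/K\ \text{ on }Q_1,\qquad \eta_j:=u/N\ \text{ on }Q_2 .$$

Then $\|\eta_Q\|_\infty=1$ for large $N$. As $N\to\infty$,

$$\|\eta_Q\|_1\to1+B+u,\qquad G\to1+B+g(u).$$

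Let $0<\delta<0.2$, and choose the remaining data as follows.

| Case | $u$ | $B$ | $\eta$ on $\Delta$ | $\eta$ on $T\setminus\Delta$ |
|---|---|---|---|---|
| (1.2), $L=1$ | $u_\lambda$ | $0$ | $0$ | $-(1+g(u)+\delta)$ |
| (1.2), $L\ge2$ | $u_\kappa$ | $L-1-g(u)-\delta$ | $0$ | $-1$ |
| (1.1), $K\ge2$ | $u_\kappa$ | $K-d-1-g(u)-\delta$ | $-1$ | $-1$ |

In the last case $\Gamma<1$, so $d<\kappa<0.31$. Since $g(u_\kappa)<0.49$, we have $B\in[0,K]$ in all three cases. In each case $\|\eta_T\|_\tau-G\to\delta$, so (4.9) holds for large $N$.

The ratio $\|\eta_T\|_1/\|\eta_Q\|_1$ tends, respectively, to

$$\lambda+\frac{\delta}{1+u_\lambda},\qquad\frac{L}{L+\kappa-\delta},\qquad\frac{K}{K+\kappa-d-\delta}.$$

Fix $\delta$ so small that this ratio is at most some fixed $\gamma'<\gamma$ for all large $N$. In the first two cases, $\eta_\Delta=0$ and $T\setminus\Delta$ carries the $L$ largest entries of $\eta$ in modulus. In the third, $T$ carries the $K$ largest. So any matrix with null space $\mathbb R\eta$ has the required property with constant $\gamma'$, and Lemma 4.4 applies.

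(ii) We enlarge the null space without changing the iterates. Fix $\theta>0$ so small that $3K\theta<1$ and

$$\frac{\gamma'+3K\theta}{1-3K\theta}\le\gamma .$$

There is a matrix $\Psi$ with $O(\theta^{-2}\log N)$ rows and unit columns indexed by $Q_2$, whose pairwise inner products are at most $\theta$ in modulus. Indeed, normalized random sign columns have this property with positive probability, by Hoeffding's inequality and a union bound.

Let $V$ be the space of vectors $v$ supported on $Q_2$ with $\Psi v=0$ and $\sum_jv_j=0$. Taking inner products of $\Psi v=0$ with the columns of $\Psi$ shows that $\|v\|_\infty\le\theta\|v\|_1$ on $V$. The space $\mathbb R\eta+V$ has codimension $O(\log N)$. Let $\Phi$ have full row rank and this null space.

To verify the null space property, let $h=s\eta+v$ with $v\in V$, and put $H:=\|h_{Q_2}\|_1$. Because $\sum_j v_j=0$, we have $\|s\eta_{Q_2}\|_1\le H$. It follows that $\|v\|_1\le2H$ and, for large $N$,

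$$\|h_{Q_2}\|_\infty\le\big(|Q_2|^{-1}+2\theta\big)H\le3\theta\|h_Q\|_1,\qquad \|h_T\|_1\le\gamma'\|s\eta_Q\|_1\le\gamma'\|h_Q\|_1 .$$

Let $T'$ be any set occurring in the required property. Then $\|\eta_{T'}\|_1\le\|\eta_T\|_1$, and $h=s\eta$ outside $Q_2$. Hence $\|h_{T'}\|_1\le\|h_T\|_1+3K\theta\|h_Q\|_1$. Therefore

$$\|h_{T'}\|_\tau\le\|h_{T'}\|_1\le(\gamma'+3K\theta)\|h_Q\|_1,\qquad\|h_{(T')^c}\|_1\ge(1-3K\theta)\|h_Q\|_1 ,$$

and the property holds with constant $\gamma$.

Finally, suppose that $w^n$ is constant on $Q_2$. Then every point of $z+\mathbb R\eta$ is $w^n$-orthogonal to $V$. By (2.6), the minimizer of $\|\cdot\|_{w^n}$ on this line is $x^{n+1}$. Consequently $w^{n+1}$ is again constant on $Q_2$. By induction all iterates lie on the line, and Lemma 4.4 applies. ∎

For example, let $\Delta=\emptyset$ and $K=5$. Theorem 1 says nothing about $5$-sparse vectors, and the failures in [2] require $\gamma>0.9998$. The true threshold is $\gamma_5\approx0.9433$. For $4$-sparse vectors, Theorem 1 requires $\gamma<1/3$, whereas every $\gamma<1$ suffices.

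# CHAPTER 5: RECOVERY WITHOUT THE NULL SPACE PROPERTY

A null space property of order $K$ concerns all signals at once, and it becomes more demanding when $L$ overestimates the sparsity. For a single signal much less is needed, and the constant $\kappa$ appears again.

***Theorem 4.*** *Let $z\in F(y)$ be such that $T:=\Delta\cup\operatorname{supp}z$ is admissible. Suppose that $z$ is the only vector in $F(y)$ with at most $L$ nonzero entries outside $\Delta$, and that*

$$\|z+\eta\|_\tau>\|z\|_\tau+\kappa\|\eta_Q\|_\infty \tag{5.1}$$

*for all $\eta\in\mathcal N\setminus\{0\}$. Then Algorithm 1 converges to $z$ from every initialization. The statement is false with any smaller constant in place of $\kappa$.*

Proof: Suppose that $\varepsilon>0$, and put $\eta:=x^\varepsilon-z$. By Lemma 3.1(a) and (2.7), $\|\eta_Q\|_\infty\ge N\varepsilon>0$. By Lemma 4.1(a) and (3.1),

$$\|x^\varepsilon\|_\tau-\kappa N\varepsilon\le\sum_j\frac{\tau_j(x_j^\varepsilon)^2}{[(x_j^\varepsilon)^2+\varepsilon^2]^{1/2}}=\sum_j\frac{\tau_jx_j^\varepsilon z_j}{[(x_j^\varepsilon)^2+\varepsilon^2]^{1/2}}\le\|z\|_\tau .$$

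This contradicts (5.1), so $\varepsilon=0$. The vector $v$ of Lemma 3.1(b) must equal $z$, which is the unique minimizer by (5.1). Hence $x^n\to z$.

For the last claim, take the example of Theorem 3(i) with $L\ge2$. The uniqueness hypothesis holds by Lemma 3.2. Moreover,

$$\|z+s\eta\|_\tau-\|z\|_\tau\ge(\|\eta_Q\|_1-L)\,\|s\eta_Q\|_\infty .$$

Here $\|\eta_Q\|_1-L\to\kappa-\delta$ as $N\to\infty$, and $\delta$ can be taken arbitrarily small. ∎

We apply Theorem 4 to Gaussian matrices. For $z\ne0$, let $\partial$ be the subdifferential of $\|\cdot\|_\tau$ at $z$, let $\xi$ be a standard Gaussian vector in $\mathbb R^N$, and put

$$S(z):=\mathbb E\inf_{t\ge0,\ v\in\partial}\|\xi-tv\|_2^2 .$$

This is the statistical dimension of the descent cone of $\|\cdot\|_\tau$ at $z$. Amelunxen et al. [1] proved that it locates the phase transition of the convex program. In particular, if $m\le S(z)-\sqrt{8N\log(4/p)}$, then weighted $l_1$-minimization recovers $z$ with probability at most $p$.

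We also need Gordon's theorem [8] (see [7, Theorem 9.21]). If $\Phi$ has independent standard Gaussian entries, $\mathcal C$ is a set of unit vectors, and $s>0$, then

$$\mathbb P\Big(\inf_{h\in\mathcal C}\|\Phi h\|_2\le\sqrt{m-1}-\mathbb E\sup_{h\in\mathcal C}\langle\xi,h\rangle-s\Big)\le e^{-s^2/2}. \tag{5.2}$$

***Theorem 5.*** *Fix $z\ne0$ with $k$ nonzero entries outside $\Delta$. Let $\Phi$ have independent standard Gaussian entries, let $y=\Phi z$, and suppose that, for some $s>0$,*

$$m\ge1+\Big(\sqrt{S(z)+4\log(2N)}+s\Big)^2. \tag{5.3}$$

*Then, with probability at least $1-e^{-s^2/2}$, Algorithm 1 converges to $z$ for every initialization and every $L\ge1$ with $k\le L<m-M$. Moreover, with $k_\tau:=k+\sum_{j\in\Delta}\tau_j^2$,*

$$S(z)\le M+k+k_\tau\big(1+2\log(N/k_\tau)\big). \tag{5.4}$$

Proof: We check the two hypotheses of Theorem 4, with $T=\Delta\cup\operatorname{supp}z$.

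Let $J$ be a set of fewer than $m$ indices. If $J\supset\operatorname{supp}z$, the columns indexed by $J$ are almost surely linearly independent, so $z$ is the only solution supported on $J$. Otherwise $\Phi z_{J^c}$ is a nondegenerate Gaussian vector independent of those columns, and almost surely no solution is supported on $J$. Thus the uniqueness hypothesis holds almost surely, for all the stated $L$ at once.

Condition (5.1) does not involve $L$. Let $\mathcal C$ be the set of vectors $\eta/\|\eta\|_2$, where $\eta\in\mathbb R^N\setminus\{0\}$ violates (5.1). We bound the expectation in (5.2) by the polarity method of Chandrasekaran et al. [4].

Given such an $\eta$, choose $i\in Q$ with $|\eta_i|=\|\eta_Q\|_\infty$. For $v\in\partial$, let $v'$ be $v$ with its $i$-th entry replaced by zero. Summing the subgradient inequality over the coordinates $j\ne i$ gives

$$\langle v',\eta\rangle\le\|z+\eta\|_\tau-\|z\|_\tau-|\eta_i|\le(\kappa-1)|\eta_i|\le0 .$$

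Hence, for all $t\ge0$,

$$\frac{\langle\xi,\eta\rangle}{\|\eta\|_2}\le\|\xi-tv'\|_2\le\big(\|\xi-tv\|_2^2+\|\xi\|_\infty^2\big)^{1/2}.$$

Since $\mathbb Ee^{\xi_j^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E\|\xi\|_\infty^2\le4\log(2N)$. Minimizing over $t$ and $v$, and using Jensen's inequality again, we obtain

$$\mathbb E\sup_{h\in\mathcal C}\langle\xi,h\rangle\le\sqrt{S(z)+4\log(2N)} .$$

By (5.2) and (5.3), $\mathcal N$ misses $\mathcal C$ with probability at least $1-e^{-s^2/2}$. On that event (5.1) holds, and Theorem 4 applies.

Estimate (5.4) is a standard computation (compare [4, 11]). Fix $t>0$. Take $v_j=\tau_j\operatorname{sign}(z_j)$ on $T$, and on $Q$ let $v_j$ be the point of $[-1,1]$ nearest to $\xi_j/t$. Since $\mathbb E(|\xi_j|-t)_+^2\le e^{-t^2/2}$,

$$S(z)\le M+k+t^2k_\tau+Ne^{-t^2/2}.$$

Now choose $t^2=2\log(N/k_\tau)$. ∎

When $S(z)$ is proportional to $N$, Theorem 5 shows that $(1+o(1))S(z)$ measurements suffice. To leading order, this is the number that weighted $l_1$-minimization itself requires. No estimate of the sparsity is needed, since one may take $L=m-M-1$. For small weights, each index of $\Delta$ contributes about one measurement to (5.4), while each unknown index contributes a logarithmic number. This proves, for Algorithm 1, a saving of the kind that Miosso et al. [12] observed in simulations.

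# CHAPTER 6: CONCLUSION

We have determined which null space constants guarantee recovery, in every dimension, for the algorithms of Daubechies et al. [5] and Popov [13]. One level below full sparsity, every $\gamma<1$ suffices, and the limit obeys the same error bound as exact minimization. At full sparsity, the threshold is $\gamma_L$ under the weighted null space property and, for $K\ge2$, it is $\Gamma$ under the unweighted one. For a fixed signal and Gaussian measurements, the algorithm succeeds down to the phase transition of the convex program.

Three questions remain open here. Our counterexamples take $N$ large, so the threshold for a fixed $N$ may be higher. Our rate of convergence is asymptotic and does not bound the length of the initial phase. Finally, Theorem 5 gives a sufficient condition only, and we have not shown that the algorithm fails below the phase transition.

# REFERENCES

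[1] Amelunxen, D., Lotz, M., McCoy, M.B., and Tropp, J.A. Living on the edge: phase transitions in convex programs with random data, *Information and Inference, Vol. 3 no. 3*, 224-294, 2014.

[2] Aravkin, A.Y., Burke, J.V., and He, D. IRLS for sparse recovery revisited: examples of failure and a remedy, arXiv:1910.07095, 2019.

[3] Bandeira, A.S., Scheinberg, K., and Vicente, L.N. On partial sparse recovery, arXiv:1304.2809, 2013.

[4] Chandrasekaran, V., Recht, B., Parrilo, P.A., and Willsky, A.S. The convex geometry of linear inverse problems, *Foundations of Computational Mathematics, Vol. 12 no. 6*, 805-849, 2012.

[5] Daubechies, I., DeVore, R., Fornasier, M., and Güntürk, C.S. Iteratively reweighted least squares minimization for sparse recovery, *Communications on Pure and Applied Mathematics, Vol. 63 no. 1*, 1-38, 2010.

[6] Feng, N., Wang, J., and Wang, W. Sparse signal recovery with prior information by iterative reweighted least squares algorithm, *Journal of Inverse and Ill-posed Problems*, doi:10.1515/jiip-2016-0087.

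[7] Foucart, S. and Rauhut, H. *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[8] Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Mathematics, Vol. 1317*, 84-106, Springer, 1988.

[9] Kümmerle, C., Masak, T., and Stöger, D. Tight majorizations and convergence rates of nuclear norm minimization IRLS, arXiv:2608.23765, 2026.

[10] Kümmerle, C., Mayrink Verdun, C., and Stöger, D. Iteratively reweighted least squares for basis pursuit with global linear convergence rate, *Advances in Neural Information Processing Systems, Vol. 34*, 2021.

[11] Mansour, H. and Saab, R. Recovery analysis for weighted $\ell_1$-minimization using the null space property, *Applied and Computational Harmonic Analysis, Vol. 43 no. 1*, 2017; arXiv:1412.1565.

[12] Miosso, C.J., von Borries, R., Argaez, M., Velazquez, L., Quintero, C., and Potes, C.M. Compressive sensing reconstruction with prior information by iteratively reweighted least-squares, *IEEE Transactions on Signal Processing, Vol. 57 no. 6*, 2009.

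[13] Popov, D. *Iteratively Reweighted Least Squares Minimization with Prior Information: A New Approach*, M.S. thesis, University of Central Florida, 2011.
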